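\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\co}{\operatorname{co}}

\begin{document}
\title{An Exact Criterion for the Transformation of Approach Games to a Fixed Terminal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approach game whose target is a controllability set of an auxiliary system was reduced by Averboukh to a game with fixed terminal time, provided the flows of the two systems commute. We replace commutation by a sign condition on the Hamiltonians. It is necessary and sufficient for the reduction to preserve the solvability set for all such targets and all phase constraints that contain the target and are backward invariant under the auxiliary system. When it fails, we find the exact worst-case error, measured as an extra speed of the first player. The dynamics may depend on time and need only be Lipschitz in the state. For games without constraints, with smooth Hamiltonians whose difference has zero as a regular value, the criterion is a Poisson bracket inequality.
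\end{abstract}

\section{Introduction}

This paper concerns the approach problem of the theory of differential games \cite{Isaacs}. By the alternative theorem of N.N.~Krasovskii and A.I.~Subbotin \cite{KS}, its solvability set is the largest stable bridge. That bridge is the limit of the programmed iterations of A.G.~Chentsov \cite{Chentsov}. Problems with fixed terminal time are particularly convenient, because they lead to a Cauchy problem for a Hamilton--Jacobi equation \cite{Subbotin}. It is therefore natural to ask which problems can be brought to this form.

For autonomous dynamics and a cylindrical target it is enough to let the first player freeze the motion. This was shown by Mitchell, Bayen and Tomlin \cite{MBT}, and with phase constraints by Margellos and Lygeros \cite{ML}. Averboukh \cite{Av} treated targets that are controllability sets of an auxiliary control system, and let the first player switch freely between the two systems. He proved that the solvability set and all programmed iterations are preserved if the systems are autonomous and their flows commute. We know of no weaker hypothesis in the literature.

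General moving targets can be handled by adding time to the state, or by passing to an obstacle problem \cite{Fisac,Hirsch}. These methods do not tell when the transformation of \cite{Av} is valid. Ushakov and Latushkin \cite{UL08} gave criteria for approach at a moment and approach by a moment to coincide when the dynamics is left unchanged. Poisson brackets also govern the commutation of Hamilton--Jacobi semigroups with convex Hamiltonians \cite{BT,MR}; see \cite{Jin} for contact equations and a related inequality. The Hamiltonian of a game is in general neither convex nor concave.

We determine when the transformation is valid. The condition is that no extremal of the auxiliary system leads from a point where that system is strictly better for the first player to a point where it is strictly worse. Theorem~\ref{th1} shows that this is necessary and sufficient for equivalence for all targets and all admissible phase constraints. It also gives the exact error of the transformation for an arbitrary pair of systems, and a criterion for the iterations. It contains the theorem of \cite{Av}. Theorem~\ref{th2} deals with games without constraints. There the condition remains sufficient, and it is necessary under a regularity assumption which cannot simply be dropped.

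\section{Definitions and Preliminaries}

On the segment $[0,\vartheta]$ we consider a conflict controlled system and an auxiliary control system in $\R^n$:
\begin{align}
\dot x&=f(t,x,u,v),\quad u\in P,\ v\in Q,\label{sys}\\
\dot x&=g(t,x,\omega),\quad \omega\in\Omega.\label{aux}
\end{align}
The first player chooses $u$ and the second chooses $v$. The following is assumed throughout.
\begin{enumerate}
\item $P$, $Q$, $\Omega$ are nonempty compact subsets of Euclidean spaces.
\item $f$ and $g$ are continuous, and locally Lipschitz in $x$ uniformly in the other variables.
\item $|f|+|g|\le \mathrm{const}\cdot(1+|x|)$.
\end{enumerate}
Positions are written $z=(t,x)$, $z'=(t',y)$, and $E[t]=\{x:(t,x)\in E\}$. Put
\begin{gather*}
H_v(z,p)=\min_{u\in P}\langle p,f(z,u,v)\rangle,\qquad H=\max_{v\in Q}H_v,\\
G(z,p)=\min_{\omega\in\Omega}\langle p,g(z,\omega)\rangle,\qquad \Delta=H-G,\qquad \Delta_v=H_v-G.
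\end{gather*}
For $\phi\in C^1$ we write $H[\phi](z)=\phi_t(z)+H(z,\phi_x(z))$, and likewise for other Hamiltonians.

A \emph{$v$-motion} is a solution of $\dot x\in\co f(t,x,P,v)$, and a \emph{$g$-motion} is a solution of $\dot x\in\co g(t,x,\Omega)$. These are the motions generated by relaxed (slide) controls, and we use their standard properties. They extend to $[0,\vartheta]$ and are uniform limits of motions with piecewise constant controls. Those meeting a compact set form a compact family. For a fixed relaxed control, a motion depends on its value at any one moment in a locally Lipschitz way, uniformly in the control. Along every $g$-motion
\begin{equation}\label{der}
\frac{d}{dt}\phi(t,x(t))\ge G[\phi](t,x(t))\quad\text{a.e.},
\end{equation}
and at any given position some constant control gives equality. The same holds for $v$-motions and $H_v$.

We write $z\preceq z'$ if $t\le t'$ and some $g$-motion passes through $z$ and $z'$. This relation is closed, reflexive and transitive. Put
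$$\widehat E=\{z:\ z\preceq z'\text{ for some }z'\in E\}.$$
If $E$ is closed or compact, then so is $\widehat E$. Sets with $\widehat E=E$ are said in \cite{Av} to decrease by sections.

By \emph{data} we mean a terminal time $T\in(0,\vartheta]$, a closed set $F\subset\R^n$ and a closed phase constraint $N$ such that
$$M\subset N=\widehat N\subset[0,T]\times\R^n,\qquad\text{where } M^*=\{T\}\times F,\quad M=\widehat{M^*}.$$
In the \emph{original game} the first player has to bring system (\ref{sys}) to the controllability set $M$ without leaving $N$. The game is \emph{unconstrained} if $N=[0,T]\times\R^n$.

For a closed set $E$, let $A_v(E)$ consist of the positions of $E$ from which some $v$-motion reaches $M$ and stays in $E$ until then. The program absorption operator and the programmed iterations are
$$A(E)=\bigcap_{v\in Q}A_v(E),\qquad W_0=N,\quad W_k=A(W_{k-1}),\qquad \W=\bigcap_{k}W_k .$$
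A closed set $W$ with $A(W)=W$ is a \emph{($u$-stable) bridge to $M$}. By compactness of motions, all these sets are closed and $\W$ is the largest bridge in $N$. By \cite{KS}, it is the solvability set in the class of counterstrategies of the first player. If $Q=\{v\}$, then $\W=W_1=A_v(N)$.

A vector $\zeta$ is a \emph{proximal normal} to a closed set $S$ at $s_0\in S$ if $\langle\zeta,s-s_0\rangle\le C|s-s_0|^2$ for some $C$ and all $s\in S$. The gradient of a $C^2$ function at a point of local maximum over $S$ is a proximal normal.

\section{Main result}

Following \cite{Av}, the \emph{transformed game} has the dynamics
\begin{equation}\label{star}
\dot x=\nu f(t,x,u,v)+(1-\nu)g(t,x,\omega),
\end{equation}
the target $M^*$ and the constraint $N$. The first player chooses $\nu\in\{0,1\}$, $u$ and $\omega$. Objects of this game carry a star: $A_v^*$, $W_k^*$, $\W^*$. Its Hamiltonian is $H^*=\min\{H,G\}$. The same formula links the upper Hamiltonians, so the Isaacs condition always passes from (\ref{sys}) to (\ref{star}), as in \cite{Av}.

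For $\varepsilon\ge0$, let $\W^\varepsilon$ be the solvability set with target $M$ and constraint $N$ for the system
\begin{equation}\label{eps}
\dot x=f(t,x,u,v)+\varepsilon e,\qquad |e|\le1,
\end{equation}
where $e$ is one more control of the first player. Its Hamiltonian is $H-\varepsilon|p|$, and $\W^0=\W$. Measuring an error by an extra speed is in the spirit of the stability defect of \cite{UL06}.

For $t<t'$ put $\Gamma_{t,t'}=\{(x,y):(t,x)\preceq(t',y)\}$. We call $(t,x,p)$, $(t',y,q)$ an \emph{extremal pair} if $(p,-q)$ is a proximal normal to $\Gamma_{t,t'}$ at $(x,y)$. Thus an extremal pair consists of the two ends of an optimal $g$-motion, together with their adjoint vectors. The \emph{defect} $\delta$ is the least $\varepsilon\ge0$ such that
\begin{equation}\label{defect}
\Delta(t',y,q)<0\quad\Longrightarrow\quad\Delta(t,x,p)\le\varepsilon|p|
\end{equation}
for all extremal pairs; $\delta=\infty$ if there is no such $\varepsilon$. The number $\delta_v$ is defined in the same way from $\Delta_v$. In particular, $\delta=0$ means that no extremal pair has $H>G$ at its beginning and $H<G$ at its end.

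\begin{Th}\label{th1}
Under the assumptions of Section 2 the following statements hold.
\begin{enumerate}
\item Let $0\le\varepsilon<\infty$. The inclusions $\W\subset\W^*\subset\W^\varepsilon$ hold for all data if and only if $\varepsilon\ge\delta$.
\item $\W=\W^*$ for all data if and only if $\delta=0$.
\item $W_k=W_k^*$ for all $k$, all data and every nonempty compact subset of $Q$ taken as the control set of the second player, if and only if $\delta_v=0$ for all $v\in Q$.
\item If $f$ and $g$ do not depend on $t$, and the flows of $f(\cdot,u,v)$ and $g(\cdot,\omega)$ commute for all $u,v,\omega$, then $\delta_v=0$ for all $v\in Q$.
\end{enumerate}
\end{Th}

Statements 3 and 4 give the equalities proved in \cite{Av}. For autonomous systems a shift of time shows that it is enough to consider $T=\vartheta$.

We turn to unconstrained games. Call $f$ \emph{reducible} if $\W=\W^*$ in the unconstrained game for all $T$ and $F$. For $\lambda\in(0,1]$ let $f_\lambda=\lambda f+(1-\lambda)g$, with $(u,\omega)$ chosen by the first player. Put
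\begin{gather*}
\Sigma=\{(t,x,p):\ 0<t<\vartheta,\ p\ne0,\ \Delta(t,x,p)=0\},\\
B=\Delta_t+\langle\Delta_x,G_p\rangle-\langle\Delta_p,G_x\rangle .
\end{gather*}
In the autonomous case $B$ is the Poisson bracket of $H$ and $G$. It plays the part of the derivative of the switching function in bang-bang control \cite{AS}.

\begin{Th}\label{th2}
Under the assumptions of Section 2 the following statements hold.
\begin{enumerate}
\item $\delta=0$ if and only if $f_\lambda$ is reducible for every $\lambda\in(0,1]$.
\item If $f$ is reducible, then $B\ge0$ at every point of $\Sigma$ where $H$ and $G$ are differentiable.
\item Let $H$ be $C^1$ and $G$ be $C^2$ for $0<t<\vartheta$, $p\ne0$, and let $\nabla\Delta\neq0$ on $\Sigma$. Then the following are equivalent: $f$ is reducible; $B\ge0$ on $\Sigma$; $\delta=0$.
\end{enumerate}
\end{Th}

Both theorems are proved at the end of Section 4. First we give examples.

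\begin{Ex}[Cylindrical targets]
Let $g=0$, so that $M=[0,T]\times F$. The extremal pairs are given by $y=x$, $q=p$. Hence the freezing transformation of \cite{MBT,ML} is exact for all data, for time-dependent dynamics, if and only if no function $t\mapsto H(t,x,p)$ takes a positive value and later a negative one.
\end{Ex}

\begin{Ex}[The sinking island in a current]
We add a Lipschitz current $c:\R^3\to\R^3$ to the example of \cite{Av}:
$$\dot x_1=x_2+c(x_1),\qquad \dot x_2=h(u,v),\qquad x_1,x_2\in\R^3 .$$
Let $\vartheta=1$ and $g=(\omega,0)$, $|\omega|\le1$. The choice $T=1$, $F=\{0\}$ gives the island $|x_1|\le1-t$, $x_2=0$. The flows commute only if $c$ is constant.

Here $\Gamma_{t,t'}=\{|x_1-y_1|\le t'-t,\ x_2=y_2\}$. A point of this set gives an extremal pair exactly when $q=p$ and either $p_1=0$ or $x_1-y_1=(t'-t)p_1/|p_1|$. For such a pair
$$\Delta(x,p)-\Delta(y,p)=\Delta_v(x,p)-\Delta_v(y,p)=\langle p_1,c(x_1)-c(y_1)\rangle .$$
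If $p_1\neq0$ and $p_2=0$, then $\Delta(y,p)=\Delta_v(y,p)$ can be given any value by the choice of $x_2$. Therefore
$$\delta=\delta_v=\sup_{0<|a-b|\le1}\frac{\max\{0,\langle a-b,c(a)-c(b)\rangle\}}{|a-b|}.$$
So the solvability sets and all iterations coincide whenever $c$ is dissipative, that is, $\langle a-b,c(a)-c(b)\rangle\le0$ for all $a,b$.

Dissipativity is necessary even without constraints. If it fails, then $\langle p_1,Dc(x_1)p_1\rangle>0$ for some unit vector $p_1$ and some point $x_1$ of differentiability; otherwise the mollifications of $c$ would be dissipative. Choose $p_2$ at which $\max_v\min_u\langle p_2,h\rangle$ is differentiable, and then $x_2$ with $\Delta=0$. At this point $B=-\langle p_1,Dc(x_1)p_1\rangle<0$, so $f$ is not reducible.
\end{Ex}

\begin{Ex}[Equal solvability sets, different iterations]
Let $n=1$, $g=0$, $f=v\sin t$, $Q=\{-1,1\}$, $\vartheta=2\pi$. Since $H\ge0$, we have $\delta=0$, and $\W=\W^*$ for all data. In the unconstrained game with $T=2\pi$, $F=(-\infty,0]$, however, $W_1[0]=(-\infty,0]$ and $W_1^*[0]=(-\infty,2]$.
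\end{Ex}

\begin{Ex}[Reducibility alone does not imply $\delta=0$]
Let $n=2$, $g=0$, $\vartheta=3$, and let $J$ be the rotation by a right angle. With $r^+=\max\{r,0\}$, put
$$f=\big((1-u)a(t)+2\pi u\big)Jx,\quad u\in[0,1],\qquad a(t)=(1-t)^+-(t-2)^+ .$$
If $\langle p,Jx\rangle>0$, then $H=a(t)\langle p,Jx\rangle$. Thus $\delta>0$. On $[t,T]$ the transformed system produces the rotations by the angles from $\int_t^T\min\{a,0\}$ to $2\pi(T-t)$. If $T\le2$ or $t\ge1$, the original system can pass through each of these angles by the time $T$. Otherwise $T-t>1$ and it can make a full turn. Hence $f$ is reducible.
\end{Ex}

\section{Some Properties of Stable Bridges}

The first two lemmas are standard; for the first, compare \cite{Card}. They are stated for (\ref{sys}) and $M$, but use only that the target is closed. Both apply to the transformed game, and the first will also be applied to (\ref{eps}).

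\begin{Lm}\label{normal}
Let $W\subset[0,T]\times\R^n$ be closed. If $W$ is a bridge and $\phi\in C^1$ attains its maximum over $W$ at $z\notin M$, then $H[\phi](z)\le0$. Conversely, if $a+H(z,p)\le0$ for all $z\in W\setminus M$ and all proximal normals $(a,p)$ to $W$ at $z$, then $W$ is a bridge.
\end{Lm}
\begin{proof}
For each $v$, some $v$-motion from $z\notin M$ stays in the bridge for a positive time. By (\ref{der}) this excludes $H_v[\phi](z)>0$.

For the converse we use the weak invariance theorem \cite[Section 4.2]{CLSW}. Let $\mathcal F$ be upper semicontinuous, with nonempty convex compact values and linear growth. If $\min_{w\in\mathcal F(z)}\langle\zeta,w\rangle\le0$ for all $z\in W$ and all proximal normals $\zeta$ to $W$ at $z$, then from each point of $W$ some solution of $\dot z\in\mathcal F(z)$ stays in $W$ forever.

Fix $v$, and extend $f$ as a constant in $t$ on each side of $[0,\vartheta]$. Off $M$ let $\mathcal F(z)=\{1\}\times\co f(z,P,v)$. On $M$ take the convex hull of this set and the origin. The theorem applies. Since $t\le T$ on $W$, the solution must meet $M$, and until then it is a $v$-motion.
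\end{proof}

The \emph{funnel} of a position $z_1$ is the set of positions reached from $z_1$, up to the time $T$, by solutions of $\dot x\in\co\big(f(t,x,P,Q)\cup g(t,x,\Omega)\big)$. It is compact, and motions of (\ref{sys}), (\ref{aux}), (\ref{star}) cannot leave it before $T$.

\begin{Lm}\label{barrier}
Let $K$ be the funnel of $z_1$ and $\phi\in C^1$.
\begin{enumerate}
\item[(a)] If $H[\phi]>0$ on $K$ and $z_1\in\W$, then $\phi(z_1)\le\phi(z)$ for some $z\in K\cap M$.
\item[(b)] Let $H[\phi]<0$ on $K$ and $K\subset N$. If all points $(T,x)\in K$ with $\phi(T,x)\le\phi(z_1)$ lie in $M$, then $z_1\in\W$.
\end{enumerate}
\end{Lm}
\begin{proof}
(a) The set $\W\cap K$ is a compact bridge. By Lemma~\ref{normal}, the maximum of $\phi$ over it is attained in $M$.

(b) By uniform continuity there is $\tau>0$ such that, for each $z\in K$ and $v\in Q$, some constant $u$ makes $\phi$ decrease for the time $\tau$ or until $T$. Concatenating these controls, we see that $K\cap\{\phi\le\phi(z_1)\}$ is a bridge.
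\end{proof}

\begin{Lm}\label{easy}
For all data, $M\subset\W\subset\W^*=\widehat{\W^*}$. Moreover, if $E=\widehat E$ and $\phi\in C^1$ attains its maximum over $E$ at a position $z$ with $t>0$, then $G[\phi](z)\ge0$.
\end{Lm}
\begin{proof}
The set $M$ is a bridge, so $M\subset\W$. Both $v$-motions and $g$-motions are $v$-motions of (\ref{star}). A motion that has reached $M$ can be continued inside $M$ to $M^*$ by a $g$-motion. Hence $\W$ is a bridge of the transformed game. So is $\widehat{\W^*}\subset N$, because from each of its points a $g$-motion leads to $\W^*$ inside $\widehat{\W^*}$. Maximality of $\W^*$ gives the first assertion.

For the second, move backward from $z$ with the constant control that gives equality in (\ref{der}). This motion stays in $E$.
\end{proof}

The next lemma is the main step. Its proof doubles the variables, as in the theory of viscosity solutions \cite{CL}, but the two positions are linked by a $g$-motion. A small reward for a late second position forces $H<G$ there.

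\begin{Lm}\label{key}
If $\delta\le\varepsilon<\infty$, then $\W^*$ is a bridge to $M$ for system (\ref{eps}).
\end{Lm}
\begin{proof}
Let $(a_0,p_0)$ be a proximal normal to $\W^*$ at $z_0\notin M$. By Lemma~\ref{normal} it suffices to show that
\begin{equation}\label{goal}
a_0+H(z_0,p_0)\le\varepsilon|p_0| .
\end{equation}
Choose $C$ so that $\phi(z)=\langle(a_0,p_0),z-z_0\rangle-C|z-z_0|^2$ satisfies $\phi(z)\le-|z-z_0|^2$ on $\W^*$. Let $\lambda>0$ be so small that $\lambda\vartheta<1$ and the ball $|z-z_0|^2\le\lambda\vartheta$ does not meet $M$. For $k\in\mathbb N$, maximize
$$\Phi(z,z',w)=\phi(z)+\lambda t'-\frac k2|z'-w|^2$$
subject to $|z-z_0|\le1$, $z\preceq z'$, $w\in\W^*$. The maximum is attained at some $(z_k,z'_k,w_k)$. It is nonnegative, since $(z_0,z_0,z_0)$ is admissible.

The sequences $z_k$ and $z'_k$ are bounded, so $|z'_k-w_k|\to0$. Along a subsequence, $z_k\to\bar z$ and $z'_k,w_k\to\bar w$, where $\bar z\preceq\bar w\in\W^*$. By Lemma~\ref{easy}, $\bar z\in\W^*$. Since $\phi(\bar z)+\lambda\vartheta\ge0$, we get
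\begin{equation}\label{near}
|\bar z-z_0|^2\le\lambda\vartheta .
\end{equation}
Thus $\bar z\notin M$, and so $\bar w\notin M$. As $\W^*[T]=F$, the time of $\bar w$ is less than $T$. For large $k$ we therefore have $|z_k-z_0|<1$, $w_k\notin M$ and $t'_k<T$. We drop the index $k$ and put
$$(a,p)=\nabla\phi(z),\qquad (b,q)=k(z'-w).$$

We make three variations. First, $\Phi$ is maximal in $w$, so Lemma~\ref{normal} for the transformed game gives
\begin{equation}\label{v1}
b+H^*(w,q)\le0 .
\end{equation}
Second, prolong the $g$-motion beyond $z'$ with a constant control $\omega$. This gives $\lambda-b-\langle q,g(z',\omega)\rangle\le0$ for every $\omega$, that is,
\begin{equation}\label{v2}
b+G(z',q)\ge\lambda .
\end{equation}
Third, replace $y$ by $y-sq$ with small $s>0$, and run the same relaxed control backward. Then $x$ moves by at most $Ls|q|$, where $L$ does not depend on $k$. Maximality yields $|q|^2\le L|p||q|$, so $q$ stays bounded as $k\to\infty$.

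Consequently $H^*(w,q)-H^*(z',q)\to0$, and (\ref{v1}) gives $b+H^*(z',q)<\lambda$ for large $k$. By (\ref{v2}), the minimum $H^*=\min\{H,G\}$ at $(z',q)$ is not attained by $G$. Hence
\begin{equation}\label{strict}
\Delta(z',q)<0,\qquad b+H(z',q)<\lambda .
\end{equation}

Suppose that $t<t'$. With $t$, $t'$ and $w$ fixed, $\Phi$ is a quadratic function with a local maximum over $\Gamma_{t,t'}$ at $(x,y)$. Its gradient there is $(p,-q)$. So $(z,p)$, $(z',q)$ is an extremal pair, and (\ref{defect}) gives $\Delta(z,p)\le\varepsilon|p|$. Sliding $z$ forward along the $g$-motion towards $z'$ cannot increase $\phi$, so $a+G(z,p)\le0$ by (\ref{der}). Adding the two inequalities, we obtain
\begin{equation}\label{almost}
a+H(z,p)\le\varepsilon|p| .
\end{equation}

Suppose that $t=t'$, so that $z=z'$. Moving $z$ and $z'$ together in space gives $p=q$. Moving them together forward in time gives $a+\lambda-b\le0$. By (\ref{strict}), $a+H(z,p)<0$, and (\ref{almost}) holds again.

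Let $k\to\infty$ in (\ref{almost}), and then $\lambda\to0$. By (\ref{near}) we obtain (\ref{goal}).
\end{proof}

The remaining two lemmas serve to prove necessity.

\begin{Lm}\label{bump}
Let $F=\{\sigma\le0\}$ with $\sigma\in C^1$, and let $y\in F$ satisfy $\Delta(T,y,\nabla\sigma(y))<0$. Assume that $N$ contains a neighbourhood of $(T,y)$ in $[0,T]\times\R^n$. If $(t,x)\preceq(T,y)$ and $t<T$, then $x$ is an interior point of $\W^*[t]$.
\end{Lm}
\begin{proof}
Choose $c$ strictly between the values of $H$ and $G$ at $(T,y,\nabla\sigma(y))$, and put $\psi(s,\xi)=\sigma(\xi)+c(T-s)$. Then $H^*[\psi]<0<G[\psi]$ on a relative neighbourhood $U\subset N$ of $(T,y)$.

Let $\gamma$ be a $g$-motion from $(t,x)$ to $(T,y)$. By (\ref{der}), $\psi(s,\gamma(s))<\sigma(y)\le0$ for $s\in(t,T)$ close to $T$. Fix $s$ so close to $T$ that, for all $\xi$ near $\gamma(s)$, we have $\psi(s,\xi)<0$ and the funnel of $(s,\xi)$ lies in $U$. Lemma~\ref{barrier}(b) for the transformed game gives $(s,\xi)\in\W^*$ for these $\xi$. The relaxed control of $\gamma$ carries each point near $x$ to such a $\xi$. It remains to use $\widehat{\W^*}=\W^*$.
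\end{proof}

\begin{Lm}\label{test}
Let $0\le\varepsilon<\delta$. There exist $T\in(0,\vartheta]$, a ball $F=\{\sigma\le0\}$ with $\sigma$ quadratic and strictly convex, positions $\bar z=(\bar t,\bar x)\preceq(T,\bar y)\in M^*$ with $0<\bar t<T$, and a smooth function $\phi$, such that $\bar z$ is the only maximum point of $\phi$ over $M$ and
$$\Delta(T,\bar y,\nabla\sigma(\bar y))<0,\qquad \Delta(\bar z,\phi_x(\bar z))>\varepsilon|\phi_x(\bar z)| .$$
In particular, $\phi_x(\bar z)\neq0$.
\end{Lm}
\begin{proof}
Take an extremal pair $(t_0,x_0,p)$, $(T,y_0,q)$ violating (\ref{defect}). Then $q\ne0$. For large $C$ the functions
$$\alpha(x)=\langle p,x-x_0\rangle-C|x-x_0|^2,\qquad \sigma(y)=\langle q,y-y_0\rangle+C|y-y_0|^2$$
satisfy
\begin{equation}\label{sep}
\alpha(x)-\sigma(y)\le-|x-x_0|^2-|y-y_0|^2\quad\text{on }\Gamma_{t_0,T}.
\end{equation}

We may assume that $t_0>0$. Indeed, maximize $\alpha(x)-\sigma(y)$ over $\Gamma_{t,T}$ and let $t\downarrow t_0$. The motion joining $x_0$ to $y_0$ provides values tending to zero. So the maximum points are bounded, and by (\ref{sep}) they tend to $(x_0,y_0)$. Together with $\nabla\alpha$ and $\nabla\sigma$ they form extremal pairs, which still violate (\ref{defect}) for $t$ close to $t_0$.

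Put $F=\{\sigma\le0\}$. Let $z_j=(t_j,x_j)$ maximize $\alpha(x)-j(t-t_0)^2$ over the compact set $M$, and let $z_j\preceq(T,y_j)\in M^*$. The maximum is nonnegative, because $(t_0,x_0)\in M$. Hence $t_j\to t_0$ and $\alpha(x_j)-\sigma(y_j)\ge0$. By (\ref{sep}), $(x_j,y_j)\to(x_0,y_0)$. For large $j$ take $\bar z=z_j$, $\bar y=y_j$ and $\phi(z)=\alpha(x)-j(t-t_0)^2-|z-z_j|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Statement 1.} If $\varepsilon\ge\delta$, the inclusions follow from Lemmas \ref{easy} and \ref{key}.

Let $\varepsilon<\delta$, and take the objects of Lemma~\ref{test}. For $\eta>0$ let $N_\eta$ be the set of positions from which a $g$-motion leads to $\{T\}\times\{\sigma\le\eta\}$. These sets are admissible constraints. They are compact and decrease to $M$ as $\eta\downarrow0$.

Suppose that $\W^*\subset\W^\varepsilon$ for every $N=N_\eta$. By Lemma~\ref{bump}, $\bar x$ is interior to $\W^\varepsilon[\bar t\,]$. Since $\phi_x(\bar z)\ne0$, a maximum point $w_\eta$ of $\phi$ over $\W^\varepsilon$ has $\phi(w_\eta)>\phi(\bar z)$. Hence $w_\eta\notin M$, and Lemma~\ref{normal} gives
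$$H[\phi](w_\eta)\le\varepsilon|\phi_x(w_\eta)| .$$
Each limit point of $w_\eta$ as $\eta\downarrow0$ lies in $M$ and maximizes $\phi$ there, so $w_\eta\to\bar z$. Thus $H[\phi](\bar z)\le\varepsilon|\phi_x(\bar z)|$. By Lemma~\ref{easy} with $E=M$, we also have $G[\phi](\bar z)\ge0$. Subtracting gives $\Delta(\bar z,\phi_x(\bar z))\le\varepsilon|\phi_x(\bar z)|$, a contradiction.

\emph{Statement 2} is the case $\varepsilon=0$.

\emph{Statement 3.} For necessity, take the subset $\{v\}$ and $k=1$, and apply statement 2. Conversely, let all $\delta_v$ vanish, and let $E$ be closed with $M\subset E=\widehat E\subset N$. Statement 2 for the control set $\{v\}$ and the constraint $E$ gives $A_v(E)=A_v^*(E)$. By Lemma~\ref{easy}, this closed set contains $M$ and decreases by sections. These properties survive intersection over any set of values of $v$. Induction from $E=N$ gives $W_k=W_k^*$.

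\emph{Statement 4.} Consider an extremal pair $(t,x,p)$, $(t',y,q)$, and let $S^s$, $s\ge0$, be the flow of $f(\cdot,u,v)$. It takes $g$-motions with piecewise constant controls to $g$-motions. By approximation, $(S^sx,S^sy)\in\Gamma_{t,t'}$. Letting $s\downarrow0$ in the definition of a proximal normal, we get $\langle p,f(x,u,v)\rangle\le\langle q,f(y,u,v)\rangle$. Hence $H_v(x,p)\le H_v(y,q)$.

Let $\gamma$ be a $g$-motion from $(t,x)$ to $(t',y)$. Extend it backward with a constant control minimizing $\langle p,g(x,\omega)\rangle$. Since $g$ is autonomous, $(\gamma(t-s),\gamma(t'-s))\in\Gamma_{t,t'}$. The same passage to the limit, together with (\ref{der}), gives $G(y,q)\le G(x,p)$. Therefore $\Delta_v(x,p)\le\Delta_v(y,q)$, and $\delta_v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Statement 1.} The Hamiltonian of $f_\lambda$ is $G+\lambda\Delta$, so its defect is $\lambda\delta$. If $\delta=0$, every $f_\lambda$ is reducible by Theorem~\ref{th1}.

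Suppose that $\delta>0$ and every $f_\lambda$ is reducible. Take the objects of Lemma~\ref{test} with $\varepsilon=0$. Let $\W_\lambda$ be the common solvability set of the two unconstrained games for $f_\lambda$. These sets lie in one compact set. As $\lambda\downarrow0$, limits of motions of $f_\lambda$ are $g$-motions, so limits of points of $\W_\lambda$ lie in $M$. As before, Lemma~\ref{bump} shows that a maximum point $w_\lambda$ of $\phi$ over $\W_\lambda$ is not in $M$, and $w_\lambda\to\bar z$. For small $\lambda$, Lemmas \ref{normal} and \ref{easy} give
$$G[\phi](w_\lambda)+\lambda\Delta(w_\lambda,\phi_x(w_\lambda))\le0\le G[\phi](w_\lambda).$$
Hence $\Delta(w_\lambda,\phi_x(w_\lambda))\le0$. In the limit $\Delta(\bar z,\phi_x(\bar z))\le0$, a contradiction.

\emph{Statement 2.} Let $H$ and $G$ be differentiable at $(t_0,x_0,p_0)\in\Sigma$, with common value $h$, and let $B=-\kappa<0$ there. Below, all derivatives of $G$ and $\Delta$ are taken at this point. Choose $\mu\in\R$ so that $c=\Delta_x+\mu\Delta_p$ is orthogonal to $\Delta_p$. For small $\rho>0$ introduce the variables
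$$s=\frac{t-t_0}{\rho},\qquad \zeta=\frac{x-x_0}{\rho}-sG_p,\qquad r=\langle c,\zeta\rangle .$$
Let $T=t_0+\rho$, let $z_1$ be the position with $s=-1$, $\zeta=0$, and let $K$ be its funnel. On $K$ we have $|s|\le1$, and $\zeta$ is bounded uniformly in $\rho$. Define
\begin{multline*}
\phi^0=C_\rho+\langle p_0,x-x_0\rangle-h(t-t_0)\\
+\rho^2\Big(\frac\mu2|\zeta|^2-s\langle G_x,\zeta\rangle-\frac{s^2}2\big(G_t+\langle G_x,G_p\rangle\big)\Big),
\end{multline*}
where the constant $C_\rho$ makes $\phi^0(z_1)=0$.

For $\chi=\chi(s,r)$ of class $C^1$ put $\phi^\chi=\phi^0-\rho^2\chi$. With $d=\mu\zeta-sG_x-\chi_rc$ we have
$$\phi^\chi_x=p_0+\rho d,\qquad \phi^\chi_t=-h-\rho\big(\langle G_p,d\rangle+\langle G_x,\zeta+sG_p\rangle+sG_t+\chi_s\big).$$
Expand $G$ and $\Delta$ to first order and use $\langle c,\Delta_p\rangle=0$. Uniformly on $K$,
\begin{equation}\label{exp}
G[\phi^\chi]=-\rho\chi_s+o(\rho),\qquad H[\phi^\chi]=\rho(r-\kappa s-\chi_s)+o(\rho).
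\end{equation}
Put $\eta=\kappa/32$ and
\begin{align*}
\chi_1&=\frac{((\kappa-r)^+)^2-((\kappa s-r)^+)^2}{2\kappa}-\eta(1-s),\\
\chi_2&=\frac\kappa2(1-s^2)+r(1+s)+2\sqrt{r^2+\eta^2}+\eta(1-s),\\
\chi_3&=\eta(1-s).
\end{align*}
By (\ref{exp}), each of $-H^*[\phi^{\chi_1}]$, $H[\phi^{\chi_2}]$ and $G[\phi^{\chi_3}]$ equals $\eta\rho+o(\rho)$ on $K$. Fix $\rho$ so small that all three are positive. Consider the unconstrained game with
$$F=\{x:\ \phi^0(T,x)\le-\kappa\rho^2/4\}.$$

We have $\phi^{\chi_1}(z_1)=-(\kappa/2-2\eta)\rho^2<-\kappa\rho^2/4$, and $\phi^{\chi_1}=\phi^0$ at $t=T$. So $z_1\in\W^*$ by Lemma~\ref{barrier}(b).

Suppose that $z_1\in\W$. Lemma~\ref{barrier}(a) gives $z\in K\cap M$ with $\phi^{\chi_2}(z_1)\le\phi^{\chi_2}(z)$. On $K$ we have $\chi_2\ge\chi_3$. The function $\phi^{\chi_3}$ increases along a $g$-motion from $z$ to $M^*$, and equals $\phi^0$ at $t=T$. Hence
$$-\kappa\rho^2/8=\phi^{\chi_2}(z_1)\le\phi^{\chi_2}(z)\le\phi^{\chi_3}(z)\le-\kappa\rho^2/4,$$
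which is false. Thus $z_1\in\W^*\setminus\W$, and $f$ is not reducible.

\emph{Statement 3.} By statements 1 and 2, it remains to derive $\delta=0$ from $B\ge0$ on $\Sigma$. Suppose that an extremal pair has $\Delta(t,x,p)>0>\Delta(t',y,q)$. As in (\ref{sep}), a $g$-motion $\gamma$ joining its ends minimizes $\sigma(\gamma(t'))-\alpha(\gamma(t))$ among all $g$-motions, where $\alpha$ and $\sigma$ are quadratic, $\nabla\alpha(x)=p$ and $\nabla\sigma(y)=q$.

Clarke's necessary condition for this problem with free ends \cite[Chapter 3]{Clarke} provides an absolutely continuous function $\psi$ with
$$(-\dot\psi,\dot\gamma)\in\partial_{(x,p)}G(s,\gamma,\psi)\ \text{ a.e.},\qquad \psi(t)=p,\quad\psi(t')=q,$$
where $\partial$ is the generalized gradient. Since $|\dot\psi|\le \mathrm{const}\cdot|\psi|$ and $q\neq0$, the function $\psi$ does not vanish. So, for $t<s<t'$, the curve $(s,\gamma(s),\psi(s))$ is an integral curve of the $C^1$ vector field $X=(1,G_p,-G_x)$.

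In the region $0<t<\vartheta$, $p\ne0$, the set $\{\Delta\le0\}$ is bounded by the $C^1$ hypersurface $\Sigma$, with outer normal $\nabla\Delta$. On $\Sigma$ we have $\langle\nabla\Delta,-X\rangle=-B\le0$. By the Nagumo--Brezis theorem \cite{Brezis}, a closed set is invariant under a locally Lipschitz field that belongs to its tangent cone at every point. Hence $\{\Delta\le0\}$ is invariant under $-X$. But along our curve $\Delta$ is negative near $t'$ and positive near $t$. This contradiction completes the proof.
\end{proof}

\end{document}
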